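# Fuzzy Histograms: A Dimension-Free Comparison with Kernel Density Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

Fuzzy histograms with a randomly placed origin are compared with kernel density estimators in $\mathbb R^d$, for every square integrable density and every sample size. For any symmetric log-concave kernel, a fuzzy histogram in which each point belongs to at most $d+1$ fuzzy sets has at most 36 times the integrated mean squared error of the kernel estimator. If a point may belong to $m\ge d+1$ fuzzy sets, the best factor that periodic fuzzy partitions can guarantee against nonnegative elliptical kernels is $\max(2m^{-2/d},32/27)^2+o(1)$ as $d\to\infty$. Against Gaussian kernels, $d+1$ fuzzy sets also give a dimension-free factor in $L^p$ for $1<p<\infty$. In $L^1$, periodic partitions with subexponential $m$ cannot do so.

**Keywords:** Fuzzy histogram, Kernel density estimator, Membership function, High dimension, Equivalent sample size.

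## 1 Introduction

A fuzzy histogram (FH) is meant to be almost as accurate as a kernel density estimator (KDE) and almost as cheap as a crisp histogram. Waltman, Kaymak, and van den Berg [17] confirmed its accuracy for smooth univariate densities. With triangular membership functions, it asymptotically needs 8.9% more data than the Epanechnikov KDE. They left open which membership function is best, and they did not analyze computational cost.

The conflict between accuracy and cost becomes serious in $\mathbb R^d$, where a product of triangular partitions makes every observation and every query touch $2^d$ counters. The available analyses of FHs and related binned estimators [7, 8, 10, 13, 17] keep $d$ fixed and assume a smooth density. Hashing methods approximate a KDE in high dimension, but at a cost polynomial in the reciprocal of the smallest normalized kernel sum to be resolved [4]. The permutohedral lattice, which needs only $d+1$ counters per point, is used for approximate Gaussian filtering [1]. We know of no earlier result that bounds the error of so cheap an estimator by a multiple of the error of a KDE, uniformly over densities, sample sizes, and dimensions.

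This paper gives such bounds for FHs with a random origin. Against symmetric log-concave kernels, $d+1$ counters per point lose a factor of at most 36 in integrated mean squared error. As $d\to\infty$, the best possible factor tends to 4. Against nonnegative elliptical kernels, we determine the limiting factor for every computational budget of at least $d+1$ counters, and we construct membership functions that attain it. This answers the question of [17] in the limit of high dimension. We also show that the criterion matters. Against Gaussian kernels, a dimension-free factor exists in $L^p$ for $1<p<\infty$, but in $L^1$ it requires exponentially many counters per point.

Section 2 defines the estimators. Section 3 states and proves the results. Section 4 compares the resulting efficiencies and discusses the limitations.

## 2 Fuzzy Histograms

Let $X_1,\dots,X_n$ be independent observations with probability density function (pdf) $f$ on $\mathbb R^d$. A fuzzy partition is a countable family of measurable membership functions (mfs) $\mu_i\ge0$ with $\sum_i\mu_i=1$ and $0<\int\mu_i<\infty$. Its FH is

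$$\hat f(x)=\frac1n\sum_{j=1}^nH(x,X_j),\qquad H(x,y)=\sum_i\frac{\mu_i(x)\mu_i(y)}{\int\mu_i}.\tag{1}$$

The *overlap* is the largest number of mfs that are positive at one point. If the overlap is at most $m$, an observation updates at most $m$ counters and a query reads at most $m$.

Let $\Gamma$ be a lattice with covolume $|\Gamma|$. A partition is *periodic* if it consists of the $\Gamma$-translates of countably many mfs. The period may be arbitrarily large. It is a *uniform partitioning* if $\mu_i(x)=\mu(x-i)$ for $i\in\Gamma$. A uniform partitioning is *balanced* if

$$\sum_{i\in\Gamma}(x-i)\mu(x-i)=0\quad\text{for all }x.\tag{2}$$

This is the condition $\alpha=0$ of [17]. It also underlies dual quantization [11].

**Throughout the paper the origin is random.** A periodic partition is translated by a vector that is uniform modulo $\Gamma$ and independent of the data, and expectations include this vector. The constants in [17] are likewise averages over the position within a bin.

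Our explicit example is the *permutohedral partitioning* [1]. Identify $\mathbb R^d$ with the hyperplane orthogonal to $\mathbf 1=(1,\dots,1)$ in $\mathbb R^{d+1}$, and let $\Pi$ be the orthogonal projection onto it. Put $\Gamma=\Pi\mathbb Z^{d+1}$ and

$$\mu_i(x)=\Pr\big(\Pi[x+S\mathbf 1]=i\big),\tag{3}$$

where $S$ is uniform on $[0,1)$ and $[\cdot]$ rounds each coordinate to the nearest integer. The lattice point in (3) has period 1 in $S$ and changes at most $d+1$ times per period. The overlap is therefore $d+1$, and the memberships are found by sorting. The partitioning is balanced because each rounding error has mean zero. For $d=1$ it is the triangular partitioning.

One of our lower bounds covers a wider class. A *table estimator* has the form (1), with a random origin and

$$H(x,y)=|\Gamma|\sum_l\pi_l\sum_{i\in\Gamma}u_l(x-i)\,w_l(y-i),\tag{4}$$

where $(\pi_l)$ is a probability vector and $u_l,w_l$ are pdfs. Its overlap is at most $m$ if at most $m$ of the functions $u_l(\cdot-i)$, and at most $m$ of the functions $w_l(\cdot-i)$, are positive at any point. Frequency polygons, averaged shifted histograms, and binned KDEs with nonnegative kernels and binning weights have this form. A FH on a periodic partition has this form with $u_l=w_l$.

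## 3 Statistical Analysis

The integrated mean squared error is $\mathrm{IMSE}(\hat f)=\mathrm E\|\hat f-f\|_2^2$. A *kernel* is a square integrable pdf $K$, and its KDE is $\hat f_K(x)=n^{-1}\sum_jK(x-X_j)$. The bandwidth is part of $K$. A kernel is *symmetric* if $K(x)=K(-x)$, and *elliptical* if it is radial after an invertible linear map. We write $\varphi_s$ for the pdf of $N(0,sI)$.

**Theorem 1** *Let $K$ be a symmetric log-concave kernel with covariance matrix $\Sigma$. Let $\hat f$ be the FH of the permutohedral partitioning transformed by $(2\pi e\Sigma)^{1/2}$. Then for every $d$, every $n$, and every pdf $f\in L^2$,*

$$\mathrm{IMSE}(\hat f)\le36\,\mathrm{IMSE}(\hat f_K).$$

The next two theorems determine the best factor in high dimension. Put

$$\kappa=\kappa(d,m)=\max\left(2m^{-2/d},\frac{32}{27}\right).$$

**Theorem 2** *Let $\varepsilon>0$. For all sufficiently large $d$ and all $m\ge d+1$ there is a uniform partitioning with overlap at most $m$ that has the following properties. Rotate it at random, and then apply a suitable linear map that depends on $K$ but not on $f$ or $n$. Then for every $n$ and every pdf $f\in L^2$:*

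*(a) $\mathrm{IMSE}(\hat f)\le(\kappa^2+\varepsilon)\,\mathrm{IMSE}(\hat f_K)$ if $K$ is elliptical;*

*(b) $\mathrm{IMSE}(\hat f)\le(4+\varepsilon)\,\mathrm{IMSE}(\hat f_K)$ if $K$ is symmetric and log-concave.*

*For fixed $\varepsilon$, the positive memberships of a point can be computed in $m\,d^{O(1)}$ real-arithmetic operations. Moreover, for elliptical $K$, a signed combination of $J(\varepsilon)$ FHs with overlap at most $d+1$ achieves the factor $1+\varepsilon$.*

**Theorem 3** *Let $f=\varphi_1$, and let $\mathrm{IMSE}^*_{\mathrm E}$ be the IMSE of the radial Epanechnikov KDE with the best bandwidth. For $\varepsilon>0$, all sufficiently large $d$, and all $m\le\infty$,*

$$\liminf_{n\to\infty}\ \inf_{\hat f}\frac{\mathrm{IMSE}(\hat f)}{\mathrm{IMSE}^*_{\mathrm E}}\ge\kappa^2-\varepsilon,$$

*where the infimum is over all FHs on periodic partitions with overlap at most $m$. Over all table estimators with overlap at most $m$, the bound is $4m^{-4/d}-\varepsilon$.*

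By conditioning, Theorem 3 also covers randomly rotated partitions. The last two theorems concern other criteria.

**Theorem 4** *For $1<p<\infty$ there are constants $L_p$ and $C_p$, depending only on $p$, with the following property. Let $K$ be the pdf of $N(0,\Sigma)$, and let $\hat f$ be the FH of the permutohedral partitioning transformed by $L_p\Sigma^{1/2}$. Then for every $d$, every $n$, and every pdf $f\in L^p$,*

$$\mathrm E\|\hat f-f\|_p^p\le C_p\,\mathrm E\|\hat f_K-f\|_p^p.$$

**Theorem 5** *Let $f=\int_1^2\varphi_s\,ds$. For $K=\varphi_\varepsilon$ with $0<\varepsilon\le1$,*

$$\mathrm E\|\hat f_K-f\|_1\le2\varepsilon+n^{-1/2}(18/\varepsilon)^{d/4}.$$

*Every FH on a periodic partition with overlap at most $m$, where $m\ge2$, satisfies*

$$\mathrm E\|\hat f-f\|_1\ge2-\frac3m-2nm^4\left(\frac{350\ln m}{d}\right)^{d/2}.$$

With $n=\lceil(19/\varepsilon)^{d/2}\rceil$, the KDE thus has $L^1$ error at most $2\varepsilon+o(1)$. For some $c=c(\varepsilon)>0$, the error of every such FH with overlap at most $e^{cd}$ tends to the worst possible value 2.

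Paragraph 3.1 collects the basic formulas. Paragraphs 3.2 to 3.6 prove the theorems in order.

### 3.1 Integrated Squared Bias and Integrated Variance

Let $Tg(x)=\int H(x,y)g(y)\,dy$, where $H$ includes the random translation. The IMSE is the sum of the integrated squared bias $\mathrm{ISB}=\mathrm E\|Tf-f\|_2^2$ and the integrated variance

$$\mathrm{IV}=\frac{v-\mathrm E\|Tf\|_2^2}{n},\qquad v=\mathrm E\int H(x,y)^2\,dx.\tag{5}$$

Since the origin is random, $v$ does not depend on $y$.

Consider a uniform partitioning, and let $\xi$ be uniform modulo $\Gamma$. Given $\xi$, draw $I_1,I_2\in\Gamma$ independently with probabilities $\mu(\xi-i)$, and put $A_l=\xi-I_l$. Each $A_l$ has pdf $\mu/|\Gamma|$. Let $A_1',A_2'$ be two further independent vectors with this pdf, and put $Z_l=A_l'-A_l$. If $x$ has position $\xi$ relative to the lattice, then $Tf(x)=\mathrm E(f(x+Z_1)\mid\xi)$. For a balanced partitioning, $\mathrm E(Z_1\mid\xi)=0$.

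Write $\tilde g(\omega)=\int g(x)e^{\mathrm i\omega\cdot x}dx$. Plancherel's theorem, applied for fixed $\xi$, gives

$$\mathrm{ISB}=(2\pi)^{-d}\int b\,|\tilde f|^2,\qquad b(\omega)=\mathrm E\left|1-\mathrm E(e^{\mathrm i\omega\cdot Z_1}\mid\xi)\right|^2.\tag{6}$$

The function $b$ is the error kernel of Blu and Unser [3]. By (1), $T$ is a positive semidefinite contraction on $L^2$. Hence $\|Tg-g\|_2\le\|g\|_2$ for all $g$, and $b\le1$. Expanding the square in (5) gives

$$v=|\Gamma|^{-1}\sum_{i\in\Gamma}a_i^2\le\frac{a_0}{|\Gamma|},\qquad a_i=\Pr(I_1-I_2=i),\tag{7}$$

where we used $a_i\le a_0$. For a symmetric kernel,

$$\mathrm{IMSE}(\hat f_K)=(2\pi)^{-d}\int\left((1-\tilde K)^2|\tilde f|^2+\frac1n\tilde K^2(1-|\tilde f|^2)\right).\tag{8}$$

Ratios of errors do not change under a common linear change of variables, so we may normalize $K$.

Two standard inequalities will be used. If a pdf $g$ has a covariance matrix with trace $d\sigma^2$, then Jensen's inequality and the maximum entropy property of the normal distribution give

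$$\|g\|_2^2\ge(2\pi e\sigma^2)^{-d/2}.\tag{9}$$

In particular, a ball of radius $r$ has volume at most $(2\pi er^2/d)^{d/2}$. The sharp Young inequality [2], followed by Hölder's inequality, gives

$$\|g*g\|_2\le(16/27)^{d/4}\|g\|_{4/3}^2\le(16/27)^{d/4}\|g\|_1\|g\|_2.\tag{10}$$

### 3.2 The Permutohedral Partitioning

We first bound the bias of a KDE from below. The proof uses the classical comparison of a log-concave distribution with an exponential one [9].

**Lemma 1** *If $Y$ is a symmetric log-concave random variable with variance $2t>0$, then $\mathrm E\cos Y\le\frac12(1+e^{-2t})$.*

*Proof.* Let $W$ be exponential with rate $a=t^{-1/2}$, so that $\mathrm EW^2=\mathrm EY^2$. The pdf of $|Y|$ is nonincreasing, and the set where it exceeds the pdf of $W$ is an interval. Unless the pdfs coincide, equality of their masses and second moments forces two sign changes, at points $y_1<y_2$. Subtracting from a convex function $\psi$ its secant through $y_1^2$ and $y_2^2$ shows that

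$$\mathrm E\psi(Y^2)\le\mathrm E\psi(W^2).$$

Suppose $t\ge2$. Let $\psi(y^2)=\cos y$ for $0\le y\le\pi/2$, and let $\psi$ vanish beyond. Then $\psi$ is convex and $\int_0^z\psi(y^2)\,dy\ge\sin z$ for $z\ge0$. Since the pdf of $|Y|$ is nonincreasing,

$$\mathrm E\cos Y\le\mathrm E\psi(Y^2)\le\frac{a^2+ae^{-a\pi/2}}{1+a^2}\le\frac{a^2+1/4}{1+a^2}\le\frac12.$$

Suppose $t\le2$. The function $\sin y/y$ decreases until it reaches its global minimum $-c_0$ at $y_0=4.493\ldots$. Put

$$\psi(y^2)=\cos y+\int_{y_0}^{\max(y,y_0)}(\sin z+c_0z)\,dz.$$

The derivative $\psi'(y^2)$ equals $-\sin y/(2y)$ up to $y_0$ and $c_0/2$ afterwards, so $\psi$ is convex. The integrand lies between $0$ and $(z-y_0)^2/2$. Therefore

$$\mathrm E\cos Y\le\frac1{1+t}+t^{3/2}e^{-y_0/\sqrt t}.$$

On the other hand,

$$\frac{1+e^{-2t}}2-\frac1{1+t}=\frac{e^{-t}(t\cosh t-\sinh t)}{1+t}\ge\frac{t^3e^{-t}}{3(1+t)}.$$

It remains to check that $t+\ln(3+3t)-\frac32\ln t-y_0/\sqrt t\le0$. This expression is increasing on $(0,2]$, because $y_0/\sqrt t>3$ there. At $t=2$ it is less than $3.16-3.17$. ∎

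To prove Theorem 1, take $\Sigma=I$. Marginals of $K$ are log-concave, so Lemma 1 gives

$$1-\tilde K(\omega)\ge\tfrac12\big(1-e^{-|\omega|^2}\big).\tag{11}$$

In (3), the vector $\xi+S\mathbf 1$ is uniform modulo $\mathbb Z^{d+1}$. Hence $A_1$ is the projection of a uniform point of $[-\frac12,\frac12]^{d+1}$. The memberships of $\xi$ are the spacings of $d+1$ uniform points on a circle, so $a_0=2/(d+2)$. Since $|\Gamma|=(d+1)^{-1/2}$, (7) gives $v\le1$. After dilation by $\sqrt{2\pi e}$, we obtain $v\le\|K\|_2^2$ from (9).

After this dilation, $\omega\cdot Z_1$ is a sum of independent centered uniform variables with total variance $\pi e|\omega|^2/3$. Its kurtosis is at most 3. Since the partitioning is balanced,

$$\sqrt{b(\omega)}\le\tfrac12\big(\mathrm E(\omega\cdot Z_1)^4\big)^{1/2}\le\frac{\pi e}{2\sqrt3}|\omega|^2.$$

Now $\pi e/(2\sqrt3)=2.4652\ldots$ is less than $1/\ln\frac32=2.4663\ldots$. By concavity and (11),

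$$\sqrt b\le\min\left(1,|\omega|^2/\ln\tfrac32\right)\le3\big(1-e^{-|\omega|^2}\big)\le6(1-\tilde K).$$

Put $F=\min\big(36(1-\tilde K)^2-b,\ 36\tilde K^2\big)\ge0$. From (6), (8), and $|\tilde f|\le1$,

$$36\,\mathrm{IMSE}(\hat f_K)-\mathrm{ISB}\ge n^{-1}(2\pi)^{-d}\int F.$$

As $\mathrm{IV}\le\|K\|_2^2/n$, it suffices to show that $\int F\ge\int\tilde K^2$.

We do this on each ray from the origin, with weight $r^{d-1}dr$. On a ray, $\tilde K$ is 1-Lipschitz and tends to zero. Let $r_0$ be the last radius at which $\tilde K=3/4$. By (11), $r_0\le\sqrt{\ln2}<0.9$. The integral of $\tilde K^2$ up to $r_0$ is at most $r_0^d$. Beyond $r_0$ we have $F\ge\tilde K^2$, because $b\le1$. Moreover, $F-\tilde K^2\ge3$ where $0.3\le\tilde K\le0.6$, and this holds on a set of radii beyond $r_0$ of length at least $0.3$. The surplus is at least $0.9r_0^{d-1}\ge r_0^d$. This proves Theorem 1.

### 3.3 Choice of the Membership Function

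The partitioning of Theorem 2 is assembled from blocks of a large fixed dimension. In each block the mf is close to a constant on a ball. The use of a random lattice to reach the constant $2\pi e$ comes from quantization theory [18].

**Lemma 2** *Let $\delta>0$. For all sufficiently large $k$ and all integers $M$ with $k\le M\le(27/16)^{k/2}$, there is a balanced uniform partitioning of $\mathbb R^k$ whose mf has bounded support, whose overlap is at most $4M$, and for which*

$$\mathrm E|A_1|^2=k,\qquad|\Gamma|\ge\frac{(2\pi e)^{k/2}}{(1+\delta)^kM},\qquad v\le\frac{(1+\delta)^k}{(2\pi e)^{k/2}M}.$$

*Proof.* Let $B$ be the centered ball of radius $\sqrt k$. Its volume is $|B|=(2\pi e)^{k/2}e^{o(k)}$. Put $V=|B|/M$. Siegel's mean value theorem [14] provides a random lattice of covolume $V$ such that $\sum_{i\in\Gamma\setminus\{0\}}g(i)$ has mean $V^{-1}\int g$ for every continuous $g$ with compact support. Applying it to autocorrelations shows that, for bounded $g$ with compact support, the variance in $\xi$ of $\sum_ig(\xi-i)$ has mean $\|g\|_2^2/V$. Define

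$$N(x)=\sum_i1_B(x-i),\qquad D(x)=\sum_i(x-i)1_B(x-i),\qquad G(i)=\frac{|B\cap(B+i)|}V.$$

By (10), the mean of $\sum_iG(i)^2$ is at most $M^2+(16/27)^{k/2}M^3\le2M^2$. Markov's inequality therefore yields a lattice with

$$\mathrm E(N(\xi)-M)^2\le4M,\qquad\mathrm E|D(\xi)|^2\le4kM,\qquad\sum_iG(i)^2\le8M^2.$$

Call $x$ good if $M/2\le N(x)\le2M$. The probability that $\xi$ is not good is at most $16/M$. Thus $B+\Gamma$ covers more than half of the torus, and $2B+\Gamma$ covers all of it.

Every point $y$ lies in the convex hull of the lattice points within distance $4\sqrt k$. Indeed, for every unit vector $z$, a lattice point $i$ within $2\sqrt k$ of $y+2\sqrt kz$ satisfies $z\cdot(i-y)\ge0$, which excludes strict separation. By Carathéodory's theorem there is a distribution $q_y$ with mean $y$ on at most $k+1$ of these points. Choose it by a fixed rule that commutes with lattice translations.

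We now specify the memberships of $x$ as a distribution on $\Gamma$. If $x$ is not good, use $q_x$. If $x$ is good, put $\eta=\sqrt k/M$, spread weight $1-\eta$ evenly over the lattice points in $x+B$, and add

$$\eta q_y,\qquad y=x+\frac{1-\eta}{\eta}\frac{D(x)}{N(x)}.\tag{12}$$

The result is balanced, has bounded support, and has overlap at most $2M+k+1\le4M$. Furthermore,

$$\mathrm E|A_1|^2\le k+16k\left(\eta+\frac{16}M\right)+\frac{16k}{\eta M}=k+O(\sqrt k).$$

The sequence $(a_i)$ in (7) is bounded by $4G(i)/M^2$ plus a nonnegative sequence with sum at most $2\eta+16/M$. Hence $\sum_ia_i^2=O(k/M^2)$ and $v=O(k/(M|B|))$.

Finally, dilate so that $\mathrm E|A_1|^2=k$. The dilation factor is at least $1-O(k^{-1/2})$, so the bounds on $|\Gamma|$ and $v$ deteriorate by at most $e^{o(k)}$. ∎

**Lemma 3** *Let $\varepsilon>0$. For all sufficiently large $d$ and all $m\ge d+1$ there is a balanced uniform partitioning of $\mathbb R^d$ with overlap at most $m$, computable as stated in Theorem 2, such that*

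$$v^{2/d}\le(1+\varepsilon)\frac{\kappa}{4\pi e}\tag{13}$$

*and, for $\theta$ uniform on the unit sphere and all $s\ge0$,*

$$\mathrm E\left|\mathrm E(e^{\mathrm is\theta\cdot Z_1}\mid\xi,\theta)-e^{-s^2}\right|^2\le\varepsilon^2\min(1,s^4).\tag{14}$$

*Proof.* Fix a small $\delta$ and then a large $k$. Write $d$ as a sum of integers $k_l\in[k,2k)$. Only finitely many blocks from Lemma 2 can occur, so the constants $C$ below depend only on $\varepsilon$. We arrange (13) together with

$$|A_1|\le C\sqrt d,\qquad\frac{|A_1|^2}d\to1,\qquad\frac{A_1\cdot A_2}d\to0,\tag{15}$$

where the limits are in probability as $d\to\infty$, uniformly in $m$.

*Case 1: $m\ge(1+\delta)^d$.* Take the product of the blocks with

$$M_l=\left\lfloor\tfrac14\min\big(m^{k_l/d},(27/16)^{k_l/2}\big)\right\rfloor.$$

Both the overlap and $v$ are multiplicative. The overlap is thus at most $m$, and (13) holds if $\delta$ and $1/k$ are small enough. The blocks of $(A_1,A_2)$ are independent and bounded, and $\mathrm E\,A_1\cdot A_2=0$ by (2). Chebyshev's inequality gives (15).

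*Case 2: $m<(1+\delta)^d$.* Take the product of the blocks with $M_l=k_l$. By (7), every uniform partitioning on the product lattice has $v\le1/|\Gamma|$. Since $\kappa\ge2(1+\delta)^{-2}$, it satisfies (13). It remains to reduce the overlap to $d+1$.

Put $R=\lfloor d^{1/8}\rfloor$. Draw lattice points $i_1,\dots,i_R$ independently from the product memberships of $x$, using one table of uniform random numbers for all $x$ modulo $\Gamma$. Call $x$ good if

$$\left|(x-i_j)\cdot(x-i_{j'})-d\,1_{\{j=j'\}}\right|\le d/R\quad\text{for all }j,j'.$$

By Chebyshev's inequality, $\xi$ fails to be good with probability $O(R^4/d)=o(1)$. Fix a table for which this remains true. For good $x$, the average $z$ of the vectors $x-i_j$ satisfies $|z|^2\le2d/R$.

Let $q_y$ now be the distribution obtained by sampling the memberships of $y$ in all blocks with one common uniform number. It has mean $y$ and $O(d)$ atoms, all within $C\sqrt d$ of $y$. If $x$ is not good, use $q_x$. If $x$ is good, put $\eta=R^{-1/2}$, spread weight $1-\eta$ evenly over $i_1,\dots,i_R$, and add $\eta q_y$ with $y=x+(1-\eta)z/\eta$. In both cases the mean is $x$, and all atoms are within $C\sqrt d$ of $x$.

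While more than $d+1$ atoms remain, move the weights along an affine dependence until one of them vanishes. Choose the direction that does not increase the total weight outside $\{i_1,\dots,i_R\}$. The resulting partitioning is balanced and has overlap at most $d+1$.

With probability $1-o(1)$, the point $\xi$ is good and both $I_1$ and $I_2$ are among the $i_j$. This gives the second statement of (15). It also shows that the negative part of $A_1\cdot A_2$ has mean $o(d)$. Since $\mathrm E\,A_1\cdot A_2=0$, the third statement follows.

In both cases each block takes a bounded number of operations. The remaining work is to list at most $m$ products or to solve $O(d)$ linear systems.

*Proof of (14).* With $\|\cdot\|_F$ the Frobenius norm, Jensen's inequality gives

$$\mathrm E(A_1\cdot A_1')^2=\|\mathrm EA_1A_1^\top\|_F^2\le\mathrm E\|\mathrm E(A_1A_1^\top\mid\xi)\|_F^2=\mathrm E(A_1\cdot A_2)^2=o(d^2).$$

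So $A_1,A_2,A_1',A_2'$, divided by $\sqrt d$, are asymptotically orthonormal. The variables $Y_l=\theta\cdot Z_l$ therefore converge jointly to independent $N(0,2)$ variables, and their moments of each order are bounded.

Put $\zeta_s(y)=e^{\mathrm isy}-\mathrm isy-e^{-s^2}$. As $\mathrm E(Y_l\mid\xi,\theta)=0$, the left side of (14) equals $\mathrm E\,\zeta_s(Y_1)\overline{\zeta_s(Y_2)}$. The function $\zeta_s(y)/s^2$ extends continuously to $s=0$, is bounded in modulus by $1+y^2/2$, and has mean zero under $N(0,2)$. Hence the left side of (14) is $o(1)s^4$, uniformly on every fixed interval $[0,s_0]$.

For larger $s$, let $j_d$ be the characteristic function of $\sqrt d\,\theta_1$. The pdf of this variable converges pointwise to the standard normal pdf and has second moment 1. Scheffé's lemma with weight $1+y^2$ gives

$$|j_d(t)-e^{-t^2/2}|\le o(1)\min(1,t^2)\quad\text{uniformly in }t.\tag{16}$$

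For $s\ge s_0$, the left side of (14) is at most

$$2\,\mathrm Ej_d\big(s|Z_1-Z_2|/\sqrt d\big)+2e^{-2s^2}\le4e^{-2s_0^2}+o(1).$$

Choosing $s_0$ large completes the proof. ∎

We now prove Theorem 2, with errors $O(\varepsilon)$ in place of $\varepsilon$. Normalize an elliptical $K$ to be radial with $\|K\|_2^2=(2\pi e)^{-d/2}$. By the Cauchy–Schwarz inequality, its mass within radius $(1-\varepsilon)\sqrt d$ is at most $(1-\varepsilon)^{d/2}$. Writing $K$ as a mixture of uniform distributions on spheres and using (16), we find for large $d$, with $s=|\omega|$,

$$1-\tilde K(\omega)\ge(1-3\varepsilon)\big(1-e^{-s^2/2}\big).\tag{17}$$

In part (b), normalize $K$ by $\Sigma=I$ instead, so that (9) and (11) apply.

Rotate the partitioning of Lemma 3 at random and dilate it by $h$, where $h^2=(1+\varepsilon)^2\kappa/2$. Then (13) and (14) give

$$v\le(1+\varepsilon)^{-d/2}\|K\|_2^2,\qquad\sqrt{b(\omega)}\le(1+2\varepsilon)\big(1-e^{-h^2s^2}\big),$$

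where $b$ is now averaged over the rotation. We have $1-e^{-ct}\le c(1-e^{-t})$ for $c\ge1$. By (17), the ISB of the FH is therefore at most $\kappa^2+O(\varepsilon)$ times that of the KDE in part (a). By (11) and $\kappa\le2$, the factor is $4+O(\varepsilon)$ in part (b).

The IV of the FH is negligible. Indeed, for large $d$, (10) gives

$$\|K*f\|_2\le\|K*K\|_2+\|f-K*f\|_2\le\tfrac14\|K\|_2+\|f-K*f\|_2.$$

If $\|K*f\|_2\le\frac12\|K\|_2$, the IV of the KDE is at least $3\|K\|_2^2/(4n)$. Otherwise its ISB is at least $\|K\|_2^2/16$. In either case $v/n\le16(1+\varepsilon)^{-d/2}\,\mathrm{IMSE}(\hat f_K)$. This proves (a) and (b).

For the last statement we use the iterated twicing of [16]. Choose $J$ such that $(1-e^{-2s^2})^J\le(1+\varepsilon)(1-e^{-s^2/2})$ for all $s$. Apply Lemma 3 with $m=d+1$ and with $\varepsilon2^{-J}/J$ in place of $\varepsilon$. Let $\hat f_1,\dots,\hat f_J$ be the FHs with dilations $h\sqrt1,\dots,h\sqrt J$ and independent rotations and origins, and form

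$$\sum_{j=1}^J(-1)^{j-1}\binom Jj\hat f_j.$$

The derivation of (6) applies to this combination. By (14) and Minkowski's inequality, its error kernel satisfies

$$\sqrt b\le\big(1-e^{-h^2s^2}\big)^J+\varepsilon\min(1,h^2s^2)\le(1+O(\varepsilon))(1-\tilde K).$$

Its IV is at most $4^Jv/n$, which is again negligible. This proves Theorem 2.

### 3.4 Optimality

Consider a table estimator (4). Draw an index $l$ from $(\pi_l)$, and then draw $X$ and $Y$ independently from $u_l$ and $w_l$. Let $\bar K$ be the pdf of $X-Y$, and put $\tau^2=\mathrm E|X-Y|^2/d$. Averaging over the origin gives $\mathrm EH(x,y)=\bar K(x-y)$.

**Lemma 4** *If the overlap is at most $m$, then $2\pi e\,\tau^2v^{2/d}\ge2m^{-2/d}$. If $u_l=w_l$ for all $l$, then also $2\pi e\,\tau^2v^{2/d}\ge32/27$.*

*Proof.* We may assume that $\tau$ and $v$ are finite. Let $d\sigma_l^2$ be the trace of the covariance matrix of $u_l$, and put $\sigma^2=\sum_l\pi_l\sigma_l^2$. Let $s_l$ be the volume of $\{w_l>0\}$. Then $\sum_ls_l\le m|\Gamma|$ and $\|w_l\|_2^2\ge1/s_l$. Keeping only the diagonal terms of $H^2$ gives

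$$v\ge|\Gamma|\sum_l\frac{\pi_l^2\|u_l\|_2^2}{s_l}\ge\frac1m\Big(\sum_l\pi_l\|u_l\|_2\Big)^2\ge\frac{(2\pi e\sigma^2)^{-d/2}}m,$$

by the Cauchy–Schwarz inequality, (9), and Jensen's inequality. The same holds with $u_l$ and $w_l$ interchanged. Since $X$ and $Y$ are conditionally independent, $\tau^2$ is at least the sum of the two average variances. This proves the first claim.

If $u_l=w_l$, then $\tau^2=2\sigma^2$. The claim is invariant under dilation, so take $\sigma^2=1$. We may center each $u_l$ without changing $\bar K$. Then

$$\|u_l*\varphi_{4/3}\|_2\,\|\varphi_{8/3}\|_2\ge\int u_l\varphi_4\ge(8\pi)^{-d/2}e^{-d\sigma_l^2/8}$$

and

$$\|\bar K\|_2\,\|\varphi_{8/3}\|_2\ge\int\bar K\varphi_{8/3}=\sum_l\pi_l\|u_l*\varphi_{4/3}\|_2^2.$$

By Jensen's inequality, $\|\bar K\|_2\|\varphi_{8/3}\|_2^3\ge(8\pi)^{-d}e^{-d/4}$. We have $\|\varphi_{8/3}\|_2^2=(32\pi/3)^{-d/2}$ and $v\ge\|\bar K\|_2^2$. It follows that $v^{2/d}\ge8/(27\pi e)$, which is the second claim. ∎

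To prove Theorem 3, fix $d$ and consider any sequence of FHs whose IMSE at $f=\varphi_1$ tends to zero. By Jensen's inequality and the Cauchy–Schwarz inequality,

$$\sqrt{\mathrm{ISB}}\ge\frac{\int f\,(f-\bar K*f)}{\|f\|_2}=\|f\|_2\,\lambda,\qquad\lambda=\mathrm E\big(1-e^{-|X-Y|^2/4}\big).\tag{18}$$

Thus $\lambda\to0$.

Since $\lambda$ controls only a truncated second moment, we truncate before applying Lemma 4. Fix $\delta>0$. There are centers $c_l$ such that the event $\{|X-c_l|\le\delta,\ |Y-c_l|\le\delta\}$ has probability

$$q\ge1-2\Pr(|X-Y|>\delta/2)\to1,$$

because this bound holds on average when $c_l$ is drawn from $u_l$. Conditioning on the event produces a kernel $H'\le H/q$ of the form (4). Its overlap is at most $m$, and it has equal factors if $H$ does. Its parameters satisfy $v'\le v/q^2$ and $\lambda\ge q(1-\delta^2)d\tau'^2/4$.

Apply Lemma 4 to $H'$. As $\delta$ is arbitrary, (5) and (18) give

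$$\mathrm{IMSE}(\hat f)\ge(1-o(1))\frac{d^2\|f\|_2^2}{16}\Big(\frac\kappa{2\pi e}\Big)^2v^{-4/d}+\frac vn-O(n^{-1}).\tag{19}$$

For the kernel proportional to $(1-|x|^2)_+$, the variance per coordinate is $\tau^2=1/(d+4)$, and $v=\|K\|_2^2=2(d+2)/((d+4)|B_1|)$, where $B_1$ is the unit ball. The dilation invariant $\kappa_0=2\pi e\,\tau^2v^{2/d}$ tends to 1 as $d\to\infty$, by Stirling's formula. Since $1-\tilde K\le\tau^2|\omega|^2/2$, formula (8) gives, for every bandwidth,

$$\mathrm{IMSE}(\hat f_K)\le\frac{d(d+2)\|f\|_2^2}{16}\Big(\frac{\kappa_0}{2\pi e}\Big)^2v^{-4/d}+\frac vn.\tag{20}$$

The minimum of $Cv^{-4/d}+v/n$ over $v$ is proportional to $C^{d/(d+4)}n^{-4/(d+4)}$. By (19) and (20), the lower limit in Theorem 3 is at least

$$\left(\frac d{d+2}\cdot\frac{\kappa^2}{\kappa_0^2}\right)^{d/(d+4)}=\kappa^2+o(1)$$

as $d\to\infty$, uniformly in $m$. For table estimators the argument applies with $2m^{-2/d}$ in place of $\kappa$. This proves Theorem 3.

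### 3.5 The Error in $L^p$

Take $\Sigma=I$ and dilate the permutohedral partitioning by an integer $L$. Put $g=K*f$ and $r^p=\mathrm E\|\hat f_K-f\|_p^p$, so that $\|f-g\|_p\le r$. Define

$$q_H^p=n^{-p}\,\mathrm E\int\Big(\sum_jH(x,X_j)^2\Big)^{p/2}dx,$$

and define $q_K$ in the same way from $K(x-X_j)$.

*Choice of $L$.* Tile $\mathbb R^d$ by cubes $Q'$ of side $L$, divided into unit cubes $Q$. Let $N_{Q'}$ and $N_Q$ count the observations in them. Within a unit cube $K(x-y)\ge(2\pi e)^{-d/2}$, so

$$n^pq_K^p\ge(2\pi e)^{-dp/2}\,\mathrm E\sum_QN_Q^{p/2}.$$

The function $H$ is at most $\sqrt{d+1}\,L^{-d}$ and vanishes for $|x-y|>L\sqrt{d+1}$. By the volume bound after (9), each large cube lies within this distance of at most $C_0^d$ others, with $C_0$ absolute. Hence, for an absolute constant $C_1$,

$$n^pq_H^p\le C_1^{dp}L^{d(1-p)}\,\mathrm E\sum_{Q'}N_{Q'}^{p/2}\le C_1^{dp}L^{-d\min(p-1,\,p/2)}\,\mathrm E\sum_QN_Q^{p/2}.$$

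The last step uses subadditivity for $p\le2$ and Hölder's inequality for $p\ge2$. Fix $L=L_p$ so that $q_H\le q_K/2$. From now on $C$ depends only on $p$.

*Bias.* We use three known results, all with constants independent of $d$.

- The Hanson–Wright inequality [12] implies that $\mathrm E|W^\top QW|^p\le C(|\operatorname{tr}Q|+\|Q\|_F)^p$ for every matrix $Q$ if $W$ has independent, identically distributed, centered coordinates in $[-1,1]$.
- Stein's bound for the vector of Riesz transforms [15], applied twice, gives $\big\|\,\|\nabla^2g\|_F\big\|_p\le C\|\Delta g\|_p$.
- By Cowling's multiplier theorem [5], if $\psi$ is bounded and holomorphic in a sector $|\arg z|<\vartheta$ with $\vartheta>\pi|1/p-1/2|$, then $\psi(-\Delta/2)$ is bounded on $L^p$ in terms of $p$, $\vartheta$, and $\sup|\psi|$.

The last result applies to $\psi(z)=z/(e^z-1)$, which is bounded in every sector with $\vartheta<\pi/2$. Since $g=e^{\Delta/2}f$, it gives $\|\Delta g\|_p\le C\|f-g\|_p$.

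By Paragraph 3.2, $Z_1=L\Pi W$ with $W$ as in the first result. Taylor's formula, $\mathrm E(Z_1\mid\xi)=0$, and translation invariance of the integral give

$$\mathrm E\|Tg-g\|_p^p\le\mathrm E\int|Z_1^\top\nabla^2g(x)Z_1|^p\,dx\le C\|\Delta g\|_p^p\le Cr^p.$$

As $T$ is a contraction on $L^p$, it follows that

$$\mathrm E\|Tf-f\|_p^p\le Cr^p.\tag{21}$$

*Stochastic error.* For independent centered $Y_j$, the Marcinkiewicz–Zygmund inequalities state that $\mathrm E|\sum Y_j|^p$ and $\mathrm E(\sum Y_j^2)^{p/2}$ agree up to factors depending on $p$. Applied to the KDE, together with the triangle inequality, they give

$$q_K\le Cr+n^{-1/2}\|g\|_p.$$

Jensen's inequality gives $n^{-1/2}(\mathrm E\|Tf\|_p^p)^{1/p}\le q_H$. With (21), this yields $n^{-1/2}\|g\|_p\le q_H+Cr$. Hence $q_K\le Cr+q_K/2$. Since $q_K\le\|K\|_p<\infty$, we conclude that $q_H\le Cr$.

The same inequalities, applied to the FH for a fixed origin, give $\mathrm E\|\hat f-Tf\|_p^p\le C(2q_H)^p$. Together with (21), this proves Theorem 4.

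### 3.6 The Error in $L^1$

For the density of Theorem 5, $\varphi_\varepsilon*f=\int_{1+\varepsilon}^{2+\varepsilon}\varphi_s\,ds$. The bias of the KDE is therefore at most $2\varepsilon$. The usual bound on its stochastic error [6] is

$$n^{-1/2}\int\sqrt{K^2*f}=n^{-1/2}(4\pi\varepsilon)^{-d/4}\int\sqrt{\varphi_{\varepsilon/2}*f}.$$

Here $\varphi_{\varepsilon/2}*f\le3^{d/2}\varphi_3$ and $\int\sqrt{\varphi_3}=(24\pi)^{d/4}$. This gives the first inequality.

For the second, put $\rho(z)=\int\sqrt{f(x)f(x+z)}\,dx\le1$. Split this integral at the hyperplane $x\cdot z=-|z|^2/2$. The Cauchy–Schwarz inequality and the normal tail bound give $\rho(z)\le2e^{-|z|^2/32}$. Let $B$ be the centered ball with squared radius $128\ln m$. Then $\rho\le m^{-3}$ outside $B$.

Let the partition consist of the translates of mfs $\mu_l$. Put $u_l=\mu_l/\int\mu_l$, and let $s_l$ be the volume of $\{\mu_l>0\}$, so that $\sum_ls_l\le m|\Gamma|$. Write $\hat f=\hat f_1+\hat f_2$, where $\hat f_1$ contains the fuzzy sets with $s_l\le m^3|B|$.

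At most $nm$ fuzzy sets contain an observation. Hence

$$\int\min(\hat f_1,f)\le nm^4|B|\,\|f\|_\infty\le nm^4\left(\frac{128e\ln m}d\right)^{d/2}.\tag{22}$$

For the remaining fuzzy sets, define

$$P_l(z)=\int\mu_l(x)f(x+z)\,dx,\qquad G_l(z)=\int\sqrt{u_l(x)f(x+z)}\,dx.$$

The quantity $P_l(z)$ is the expected weight of the translate of $\mu_l$ by $z$. Summed over all $l$, its integrals equal $|\Gamma|$. If $s_l>m^3|B|$, then

$$\|G_l\|_2^2=\iint\sqrt{u_l(x)u_l(y)}\,\rho(x-y)\,dx\,dy\le|B|+m^{-3}s_l\le2m^{-3}s_l.$$

Use $\min(a,b)\le\sqrt{ab}$, then subadditivity and concavity of the square root, and average over the origin. The Cauchy–Schwarz inequality then gives

$$\mathrm E\int\min(\hat f_2,f)\le\frac1{|\Gamma|}\sum_{l:\,s_l>m^3|B|}\int\sqrt{P_l}\,G_l\le\frac{\sqrt2}m.\tag{23}$$

Since $\|\hat f-f\|_1=2-2\int\min(\hat f,f)$, Theorem 5 follows from (22) and (23).

## 4 Discussion

In [17], estimators are compared by their equivalent sample size, which is the amount of data they need relative to the Epanechnikov KDE. For the normal density, an asymptotic IMSE ratio $c$ corresponds to an equivalent sample size $c^{(d+4)/4}$. By Theorems 2 and 3, the best FH with overlap at most $m$, where $m\ge d+1$, therefore has equivalent sample size

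$$\max\left(\frac{2^{d/2}}m,\Big(\frac{32}{27}\Big)^{d/2}\right)e^{o(d)}.$$

On the exponential scale, data and computation can be exchanged one for one until $m$ reaches $(27/16)^{d/2}\approx1.299^d$. Additional overlap brings no further exponential gain.

Table 1 lists some cases. The product of triangular partitions with a common bandwidth has $\tau^2=1/3$ and $v=2^{-d}$ at unit spacing. The arguments of Paragraphs 3.3 and 3.4 apply to it with $\pi e/6$ in place of $\kappa$.

Table 1: FHs compared with the Epanechnikov KDE for the normal density, as first $n$ and then $d$ tends to infinity.

| Partition | Overlap | IMSE ratio | $d$th root of equivalent sample size |
|---|---|---|---|
| Optimal | $d+1$ to $e^{o(d)}$ | 4 | 1.414 |
| Optimal | $1.2^d$ | 1.929 | 1.179 |
| Optimal | $1.3^d$ or more | 1.405 | 1.089 |
| Triangular product | $2^d$ | 2.026 | 1.193 |

In high dimension the triangular product is thus exponentially suboptimal in both data and computation. The agreement of $(32/27)^{1/2}=1.0887\ldots$ with the univariate value 1.089 in [17] is a coincidence.

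With subexponential overlap, Theorem 3 shows that no frequency polygon, averaged shifted histogram, or other table estimator improves on the factor 4. By the last statement of Theorem 2, this factor is due to the nonnegativity of the weights.

The results compare estimators and do not remove the statistical curse of dimensionality, which affects the KDE as well. The lower bounds concern partitions chosen independently of the data. The mfs of Theorem 2 need not be continuous, and the dimension from which they become effective is not explicit. The permutohedral FH of Theorems 1 and 4 is explicit in every dimension. Two questions remain open: the best factor in a given finite dimension, and whether some exponential overlap suffices for a dimension-free factor in $L^1$.
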